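# The Limits of Model Selection with a Data-Oriented Penalty

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider all-subsets selection in normal linear regression by a criterion that charges a penalty $C$ per variable. We ask whether a rule computed from the data can be consistent whenever the best fixed penalty is, and show that in general it cannot. There are highly collinear designs of full rank $p$ on which the best fixed penalty errs with probability at most $(\log p)^{-1/3+o(1)}$ at every point of a finite parameter set. Over the same set, the worst-case error probability of every selection rule tends to one, even when the variance is known.

In the other direction, let the variance be known and let $K$ penalties, each at least $\log(1/\varepsilon)$, be given. For every design there exists a data-oriented choice among them, depending on $\varepsilon$, which errs with probability at most $AK\varepsilon^c$ wherever one of them errs with probability at most $\varepsilon$. Here $A$ and $c$ are absolute constants. Consequently, a sequence of sets of diverging penalties can be matched on all designs if and only if the sets are eventually of bounded size.

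*AMS 2020 Subject Classification:* 62J05, 62C20.

*Key Words and Phrases:* Adaptation, Collinearity, Ehrhard's inequality, GIC, Model selection, Oracle penalty.

## 1 Introduction

Let the observations follow the linear model

$$y=X\beta+e,\qquad e\sim N(0,\sigma^2I_n),\tag{1.1}$$

with a known $n\times p$ matrix $X$. A sub-model is a subset $M$ of $\{1,\dots,p\}$, and we wish to find $M(\beta)=\{i:\beta_i\ne0\}$. Write $P_M$ for the projection onto the span of the columns in $M$, and $S_M=\|y-P_My\|^2$. Let $\hat\sigma^2$ be the residual mean square of the full model, when it exists. The usual criteria are

1. $G^{(1)}(M)=S_M+C|M|\hat\sigma^2$,
2. $G^{(2)}(M)=S_M+C|M|\sigma^2$,
3. $G^{(3)}(M)=n\log S_M+C|M|$.

Fixed values of $C$ were proposed by Akaike (1973), Schwarz (1978), Hannan and Quinn (1979) and Foster and George (1994). Rao and Wu (1989) and Bai, Rao and Wu (1999) computed $C$ from the data instead. The latter paper proves strong consistency for fixed $p$ and $\beta$, and leaves open the choice of $C$ that is optimal for the probability of wrong selection. Its simulations suggest that one data-oriented penalty can keep pace with whichever fixed penalty suits the unknown $\beta$.

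Later work gives sufficient conditions for consistency with growing $p$; see Kim, Kwon and Choi (2012) and, for strongly correlated designs, Zhang, Liu and Yang (2026). Gao and Aragam (2025) attain the optimal order of sample size with a penalty that depends on the signal strength. Jiang *et al.* (2008) calibrate a selection rule by the bootstrap. For prediction loss, Arlot and Massart (2009) obtain a data-driven penalty that is asymptotically as good as an oracle. These results do not compare a rule's probability of wrong selection with that of the best penalty at the same $\beta$.

We make this comparison, asking only that the rule be consistent when the best fixed penalty is. Even this turns out to be impossible on general designs. The impossibility covers every selection rule, including cross-validation, resampling and Bayes rules. The negative results of Yang (2005) and Leeb and Pötscher (2005) rest on pairs of parameters that cannot be told apart. In our examples the distance between any two means tends to infinity. The obstacle is that, on a collinear design, the value of a good penalty can carry information about $\beta$ which the data do not contain.

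We also show that this obstacle needs an unbounded number of penalties. With known variance, a bounded number of diverging penalties can be matched on every design, with no further assumption on $n$, $p$ or the size of the coefficients.

Section 2 contains the impossibility theorem. Section 3 gives the converse and the resulting necessary and sufficient condition. Criteria (1) and (3) and unknown variance are treated in Section 4. Section 5 discusses the scope of the results, and auxiliary facts are collected in the Appendix.

## 2 Non-existence of an Optimal Data-Oriented Penalty

The following assumption is in force in Sections 2 and 3.

ASSUMPTION 1. Model (1.1) holds with known $\sigma$, taken to be 1, and Criterion (2) is minimized over all $2^p$ sub-models.

Denote the minimizer by $\hat M_C$, counting a tie as a wrong selection, and put

$$\operatorname{err}(\beta,C)=P_\beta\{\hat M_C\ne M(\beta)\}.$$

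A *selector* is any measurable, possibly randomized, map from $y$ to sub-models. It may depend on the design and on the parameter set under consideration.

THEOREM 2.1. *Under Assumption 1, the following holds for all even $K$ exceeding an absolute constant. Let $C_1>\dots>C_K\ge 8\log K$ be any penalties, and put*

$$\lambda=(\log K)^{1/3},\qquad \Delta=\min\{1,\ C_1-C_2,\dots,C_{K-1}-C_K\}.$$

*There are a nonsingular $p\times p$ design $X$, with $K\le p$ and $\log p\le 8\lambda KC_1(K+C_1)/\Delta^2$, and a finite nonempty set $\Theta\subset\mathbb R^p$, such that*

(i) $\min_k\operatorname{err}(\beta,C_k)\le K^{-1}e^{41\lambda^2}=K^{-1+o(1)}$ *for every $\beta\in\Theta$;*

(ii) $\min_{\beta\in\Theta}P_\beta\{\hat M=M(\beta)\}\le2\lambda^{-1/2}$ *for every selector $\hat M$;*

(iii) $\|X\beta-X\tilde\beta\|\ge K$ *for distinct $\beta,\tilde\beta\in\Theta$.*

For the penalties $K+1,\dots,2K$ we have $\log p\le48\lambda K^3$. The bound in (i) is then at most $(\log p)^{-1/3+o(1)}$, while the bound in (ii) tends to zero.

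The proof has two parts. We first construct a problem about binary words which cannot be solved from the data, but can be solved once a weighted sum of the true word is disclosed. We then construct a design on which choosing the penalty amounts to disclosing that sum.

The first part combines two known ideas: the Gaussian sequence model at its exact recovery threshold (see Butucea *et al.* (2018)), and the weighted check sum of Varshamov and Tenengolts (1965).

Put

$$J=K/2,\qquad u=16C_1(K+C_1)/\Delta^2,\qquad d^2=\lambda Ju.$$

Then $d\ge2K$. We take $K$ large throughout; in particular $\lambda\ge8$.

LEMMA 2.1. *There are an integer $N\le e^{d^2/5}$, weights $j_1,\dots,j_N\in\{1,\dots,J\}$, an integer $W_0$, and a nonempty set*

$$\mathcal V\subset\{\nu\in\{0,1\}^N:\ 1\le W(\nu)-W_0\le K\},\qquad W(\nu)=\sum_i j_i\nu_i,$$

*with the following properties for the observation $z\sim N(d\nu,I_N)$.*

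(a) *Fix $\nu\in\mathcal V$, and write $D(\tilde\nu)=\|z-d\tilde\nu\|^2-\|z-d\nu\|^2$ for $\tilde\nu\in\{0,1\}^N$. With probability at least $1-2K^{-1}e^{40\lambda^2}$,*

$$D(\tilde\nu)\ge-8\log K-u\{W(\tilde\nu)-W(\nu)\}\quad\text{for all }\tilde\nu,\tag{2.1}$$

$$D(\tilde\nu)>0\quad\text{for all }\tilde\nu\ne\nu\text{ with }W(\tilde\nu)=W(\nu).\tag{2.2}$$

(b) *Every estimator $\hat\nu$ satisfies $\min_{\nu\in\mathcal V}P_\nu(\hat\nu=\nu)\le1.99\lambda^{-1/2}$.*

PROOF. Take $N_j$ coordinates of weight $j$, for $j=1,\dots,J$, and give $\nu$ the product prior proportional to $e^{-uW(\nu)/2}$. The *type* of coordinate $i$ is the change in $W$ caused by flipping it. Thus it is $j_i$ if $\nu_i=0$ and $-j_i$ otherwise.

Let $n_r$ be the prior mean number of coordinates of type $r$. Put $h_r=d/2+ru/(2d)$, and let $\varphi$ be the standard normal density. Then

$$|h_r/d-1/2|\le1/(2\lambda)\le1/16,\qquad n_j\varphi(h_j)=n_{-j}\varphi(h_{-j}).$$

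Increasing $N_j$ by one adds at most $1/d\le\lambda/J$ to $n_j\varphi(h_j)/d$. We may therefore choose the $N_j$ so that

$$\lambda/J\le n_r\varphi(h_r)/d\le2\lambda/J\quad\text{for all }r.\tag{2.3}$$

It follows that $n_r\ge e^{d^2/11}$ and $N=\sum_r n_r\le e^{d^2/5}$.

Call $\nu$ *typical* if, for each $r$, it has between $n_r/2$ and $2n_r$ coordinates of type $r$. By Chebyshev's inequality, the atypical words have prior probability at most $4Ke^{-d^2/11}\le1/\lambda$. The windows $\{1\le W-W_0\le K\}$, $W_0\in K\mathbb Z$, partition the words. Hence in some nonempty window the conditional probability of being atypical is at most $1/\lambda$. Fix this window, and let $\mathcal V$ consist of its typical words.

Fix $\nu\in\mathcal V$. Let $g_i$ be the change in $-\|z-d\nu\|^2/2-uW(\nu)/2$ caused by flipping coordinate $i$. If $\tilde\nu$ is obtained by flipping a set $F$, then

$$D(\tilde\nu)=-2\sum_{i\in F}g_i-u\{W(\tilde\nu)-W(\nu)\}.\tag{2.4}$$

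The $g_i$ are independent, and $g_i\sim N(-dh_r,d^2)$ for a coordinate of type $r$. This density is at most $d^{-1}\varphi(h_r)e^{-h_rx/d}$ at $x$. By (2.3), the densities belonging to any one type add up to at most

$$(4\lambda/J)\exp\{-x/2+|x|/(2\lambda)\}.\tag{2.5}$$

To prove (a), let $H=\sum_i\max(g_i,0)$. By (2.5),

$$Ee^{H/4}\le\exp\Big(8\lambda\int_0^\infty e^{-3x/16}\,dx\Big)\le e^{43\lambda}.$$

So $H\le4\log K$ except with probability $e^{43\lambda}/K$, and then (2.1) follows from (2.4).

Suppose that $H\le4\log K$ and (2.2) fails. Then some nonempty set $F$, whose types add up to zero, has $\sum_Fg_i\ge0$. For this set $\sum_F|g_i|\le2H\le8\lambda^3$, and so

$$e^{8\lambda^2}\prod_{i\in F}e^{g_i/2-|g_i|/\lambda}\ge1.$$

By (2.5), the sum of $Ee^{g_i/2-|g_i|/\lambda}$ over the coordinates of one type is at most $16\lambda^2/J$. There are at most $(2J)^{l-1}$ sequences of $l$ types with sum zero. The event in question therefore has probability at most

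$$e^{8\lambda^2}\sum_{l\ge2}\frac{(2J)^{l-1}}{l!}\Big(\frac{16\lambda^2}J\Big)^l\le\frac{e^{40\lambda^2}}K.$$

This proves (a).

For (b), condition the prior on the window, and let $q(\cdot\mid z)$ be the posterior. The average success probability of any estimator is at most

$$E\max_{\tilde\nu}q(\tilde\nu\mid z)\le\Big\{E\sum_{\tilde\nu}q(\tilde\nu\mid z)^2\Big\}^{1/2}=\{Eq(\nu\mid z)\}^{1/2},\tag{2.6}$$

where $\nu$ is the true word.

If $W(\nu)-W_0\le J$, every single flip of positive type stays in the window. Otherwise every single flip of negative type does. Let $Y$ count the flips of these $J$ types with $g_i\ge0$. Then $q(\nu\mid z)\le1/(1+Y)$.

Mills' inequality gives $P(g_i\ge0)\ge\varphi(h_r)/(h_r+h_r^{-1})\ge\varphi(h_r)/d$. So $E_\nu Y\ge\lambda/2$ for typical $\nu$, and

$$E_\nu\frac1{1+Y}=\int_0^1E_\nu s^Y\,ds\le\int_0^1e^{-(1-s)\lambda/2}\,ds\le\frac2\lambda.$$

Thus (2.6) is at most $(3/\lambda)^{1/2}$. Since $\mathcal V$ has conditional prior mass at least $7/8$, assertion (b) follows. ∎

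PROOF OF THEOREM 2.1.

*Step 1. Constants.* Put $\eta=\Delta/4$ and

$$c_l=C_l-1+2\eta,\qquad b_l=\lceil u/c_l\rceil,\qquad s_k=b_1+\dots+b_k,$$

with $s_k=0$ for $k\le0$. The choice of $u$ gives $b_1<\dots<b_K$ and $\eta^2b_1\ge K+C_1$. In particular $\eta b_1\ge4C_1$.

For $l>k$ we have $C_k-1-\eta\ge c_l+\eta$, and for $l\le k$ we have $C_k-1+\eta\le c_l-\eta$. Hence

$$(C_k-1-\eta)b_l\ge u+3C_1\quad(l>k),\qquad (C_k-1+\eta)b_l\le u-3C_1\quad(l\le k).\tag{2.7}$$

Put also

$$a=s_K+\lceil2Ku+d^2+8\log K\rceil,\qquad r_0=\sum_i j_i-W_0.$$

*Step 2. The design.* We use three kinds of items, called fillers, tokens and keys. They are arranged in the following disjoint ordered lists:

- for each $i\le N$, a list $L_{i0}$ of $a$ fillers, then a key $v_{i0}$, then $j_i$ tokens;
- for each $i\le N$, a list $L_{i1}$ of $a$ fillers, then a key $v_{i1}$;
- for each $l\le K$, a list $L_l$ of $b_l$ fillers, then one token.

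Let $p$ be the number of items. Since $a=O(d^2)$ and $N\le e^{d^2/5}$, we have $\log p\le d^2$, which is the stated bound.

Split $\mathbb R^p$ orthogonally into a filler space, a token space and $N$ planes. The dimensions of the first two are the numbers of fillers and of tokens. Denote orthonormal bases of these spaces by $\{f_l\}$, $\{t_l\}$ and $\{\xi_i,\zeta_i\}$.

We now make the items into a basis of $\mathbb R^p$. For a large number $B$, set

$$v_{i0}=B\xi_i,\qquad v_{i1}=B\xi_i+d\zeta_i.$$

The fillers are the vectors that Lemma A.1, with parameter $\delta_2$, produces from $\{f_l\}$. The tokens are produced in the same way from $\{t_l\}$.

Finally, apply Lemma A.1 with parameter $\delta_1$ to each list. This gives one block of columns per list, and the blocks together form a nonsingular matrix $X$.

If a sub-model $U$ contains $h$ columns of a block, we say that it *acquires* the first $h$ items of the corresponding list. Let $F(U)$ and $T(U)$ be the total numbers of fillers and tokens acquired. Let $\delta_1\to0$ and then $\delta_2\to0$. By Lemma A.1, the span of $U$ converges to

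$$\operatorname{span}\{f_1,\dots,f_{F(U)};\ t_1,\dots,t_{T(U)};\ \text{the keys acquired by }U\}.\tag{2.8}$$

For $\nu\in\mathcal V$, with $k=W(\nu)-W_0$, let $M_\nu$ consist of the complete blocks of $L_{i\nu_i}$, $i\le N$, and of $L_1,\dots,L_k$. It acquires $aN+s_k$ fillers, $N$ keys and exactly $r_0\ge1$ tokens. Put

$$\mu_\nu=Bt_{r_0}+\sum_iv_{i\nu_i}.$$

Choose $\beta_\nu$ with support exactly $M_\nu$ and $\|X\beta_\nu-P_{M_\nu}\mu_\nu\|\le\delta_1$. Let $\Theta=\{\beta_\nu:\nu\in\mathcal V\}$. By (2.8), $X\beta_\nu\to\mu_\nu$.

*Step 3. Assertions (ii) and (iii).* When the mean is $\mu_\nu$, the coordinates $z_i=\langle y,\zeta_i\rangle$ form the observation of Lemma 2.1. The other coordinates are independent of them, with a law free of $\nu$. The $M_\nu$ are distinct, and $N(X\beta_\nu,I)$ converges to $N(\mu_\nu,I)$ in total variation.

So for each $B$, assertion (ii) follows from Lemma 2.1(b) once $\delta_2$, and then $\delta_1$, are chosen small enough. Assertion (iii) follows because distinct $\mu_\nu$ are at least $d$ apart.

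*Step 4. The limiting criterion.* Fix $\nu\in\mathcal V$ and take $C=C_k$, where $k=W(\nu)-W_0$. For fixed $e$, let $\Lambda(U)$ be the limit of $G^{(2)}(U)-G^{(2)}(M_\nu)$ as $\delta_1\to0$, $\delta_2\to0$ and $B\to\infty$, in this order.

By (2.8), $\Lambda(U)=+\infty$ unless $T(U)\ge r_0$ and $U$ acquires a key in every plane. Consider a $U$ with these two properties. Suppose it acquires both keys in exactly $m$ planes. Define $\tilde\nu_i=\nu_i$ in those planes, and elsewhere let $v_{i\tilde\nu_i}$ be the key acquired. Write

$$F(U)=aN+x,\qquad T(U)=r_0+w,\qquad \tilde k=W(\tilde\nu)-W_0.$$

Let $l^*$ be the number of lists among $L_1,\dots,L_K$ that $U$ acquires completely. A token of $L_{i0}$ can be acquired only together with $v_{i0}$. Counting tokens and fillers therefore gives

$$\tilde k\le l^*+Jm,\qquad x\ge am+s_{l^*}.\tag{2.9}$$

Put $z_i=d\nu_i+\langle e,\zeta_i\rangle$. In a plane with one key, the squared residual tends to $(z_i-d\tilde\nu_i)^2$. In a plane with two keys it tends to zero. Also $|U|-|M_\nu|=(x-s_k)+w+m$. Hence

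$$\Lambda(U)=D(\tilde\nu)-\sum_{i:\ \text{two keys}}\langle e,\zeta_i\rangle^2+Cm+\Gamma(x)+\Gamma^*(w),\tag{2.10}$$

where

$$\Gamma(x)=C(x-s_k)-(\Xi_x-\Xi_{s_k}),\qquad \Xi_x=\sum_{l\le x}\langle e,f_{aN+l}\rangle^2,$$

$$\Gamma^*(w)=Cw-\sum_{l\le w}\langle e,t_{r_0+l}\rangle^2.$$

*Step 5. Assertion (i).* Consider the following events.

(E1) The inequalities (2.1) and (2.2) hold.

(E2) $|\Gamma(x)-(C-1)(x-s_k)|\le\eta\max(|x-s_k|,b_1)$ for all $x\ge0$.

(E3) $\Gamma(x)>0$ for all $x>s_k$, and $\Gamma^*(w)>0$ for all $w>0$.

(E4) $\langle e,\zeta_i\rangle^2\le d^2$ for all $i$.

By Lemma A.2(a), applied on each side of $s_k$, (E2) fails with probability at most $8/K$. Since

$$P(\chi_l^2\ge Cl)\le(\sqrt2e^{-C/4})^l\le(\sqrt2/K^2)^l,$$

(E3) fails with probability at most $1/K$. The same bound holds for (E4), because $Ne^{-d^2/2}\le1/K$. Together with Lemma 2.1(a), the total failure probability is strictly less than $K^{-1}e^{41\lambda^2}$.

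We show that on these four events $\Lambda(U)>0$ for every $U\ne M_\nu$.

*Case 1: $m\ge1$.* By (2.9), $\tilde k-k\le2Km$ and $x-s_k\ge m(a-s_K)\ge b_1$. The first two terms of (2.10) add up to at least $-8\log K-2Kum-md^2$. By (E2), $\Gamma(x)\ge x-s_k\ge m(a-s_K)$. The definition of $a$ now gives $\Lambda(U)\ge Cm>0$.

*Case 2: $m=0$ and $\tilde k\ne k$.* By (2.9), $\tilde k\le K$ and $x\ge s_{\tilde k}$. From (E2) and (E3),

$$\Gamma(x)\ge\begin{cases}(C-1-\eta)(s_{\tilde k}-s_k),&\tilde k>k,\\[2pt] -(C-1+\eta)(s_k-s_{\tilde k}),&\tilde k<k.\end{cases}$$

Here we used $|s_{\tilde k}-s_k|\ge b_1$. In both cases (2.7) yields $\Gamma(x)\ge u(\tilde k-k)+3C_1$. By (2.1), $\Lambda(U)\ge3C_1-8\log K>0$.

*Case 3: $m=0$ and $\tilde k=k$.* Now $l^*\ge k$ and $x\ge s_k$. By (2.2) and (E3), $\Lambda(U)>0$ unless $\tilde\nu=\nu$, $x=s_k$ and $w=0$. Suppose these three equalities hold. As the $b_l$ increase strictly, $U$ completes $L_1,\dots,L_k$ and acquires no filler outside the lists of $M_\nu$. Every list begins with a filler, so $U\subset M_\nu$. The two sets have the same size, and hence $U=M_\nu$.

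There are finitely many $U$ and $\nu$. Fatou's lemma, applied to the three limits in turn, gives (i) for $B$ large, then $\delta_2$ small, then $\delta_1$ small. These choices are compatible with Step 3. ∎

## 3 A Data-Oriented Choice among Finitely Many Penalties

For a set $\mathcal C$ of penalties, define

$$\Theta(X,\mathcal C,\varepsilon)=\{\beta\in\mathbb R^p:\ \operatorname{err}(\beta,C)\le\varepsilon\text{ for some }C\in\mathcal C\}.$$

THEOREM 3.1. *Suppose Assumption 1 holds. Let $X$ be any matrix, let $0<\varepsilon<1$, and let $\mathcal C$ consist of $K$ penalties, each at least $\log(1/\varepsilon)$. There is a possibly randomized choice $\hat C=\hat C(y)\in\mathcal C$, depending on $X$, $\mathcal C$ and $\varepsilon$, such that*

$$P_\beta\{\hat M_{\hat C}\ne M(\beta)\}\le AK\varepsilon^c\quad\text{for all }\beta\in\Theta(X,\mathcal C,\varepsilon).$$

*One may take $A=111$ and $c=1/1600$.*

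REMARK. The lower bound on the penalties excludes little. If some column lies outside the span of $M(\beta)$, then $\operatorname{err}(\beta,C)\ge P(\chi_1^2\ge C)$. For small $\varepsilon$, this exceeds $\varepsilon$ whenever $C<\log(1/\varepsilon)$.

Put $x=\log(1/\varepsilon)$ and $s=x/1600$. We may assume $s\ge1$, since otherwise the bound exceeds one. A sub-model with linearly dependent columns is never selected, so we consider only sub-models of full column rank.

Let $\gamma_T$ denote the law $N(0,I-P_T)$. When $T$ is true, this is the conditional law of the residual $y-P_Ty$ given $P_Ty$. Call a vector $b$ in the span of $T$ *stable for $T$* if, for every $U\ne T$ with $|U|\le|T|$,

$$\gamma_T\big\{w:\ \|P_U(b+w)\|^2\ge\|b\|^2-x(|T|-|U|)\big\}\le\sqrt\varepsilon.\tag{3.1}$$

Thus we add residuals to a fitted model and ask whether the criterion finds that model again. The same idea underlies the pseudo-data of Rao and Wu (1989) and Bai, Rao and Wu (1999).

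On the event in (3.1), no penalty $C\ge x$ selects $T$. Hence Markov's inequality gives, for $\beta\in\Theta(X,\mathcal C,\varepsilon)$ and $T=M(\beta)$,

$$P_\beta(P_Ty\text{ is not stable for }T)\le\sqrt\varepsilon.\tag{3.2}$$

Call a Borel set $B\subset\mathbb R^n$ *rare for $T$* if $\gamma_T\{w:b+w\in B\}\le2e^{-s}$ for every $b$ in the span of $T$. The next lemma takes the place of the usual eigenvalue and signal strength conditions.

LEMMA 3.1. *Let $U\ne T$ and $|U|\le|T|$. There are a set $B_{UT}$, rare for $U$, and a set $B_{TU}$, rare for $T$, such that $y\in B_{UT}\cup B_{TU}$ whenever $P_Ty$ is stable for $T$.*

PROOF. Let $j=|T|-|U|$. By the singular value decomposition, the two spans have orthonormal bases $\{u_i\}$ and $\{t_l\}$ with $\langle u_i,t_l\rangle=\cos\theta_i\,1\{i=l\}$, where $0\le\theta_i\le\pi/2$. Put

$$a_i=\langle y,u_i\rangle,\qquad b_i=\langle y,t_i\rangle,\qquad \chi=\sum_{i>|U|}b_i^2.$$

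Below, $i$ runs over the indices $i\le|U|$ with $\theta_i>0$; when $\theta_i=0$ we have $a_i=b_i$. Define $g_i$ and $h_i$ by

$$b_i=a_i\cos\theta_i+g_i\sin\theta_i,\qquad a_i=b_i\cos\theta_i+h_i\sin\theta_i.\tag{3.3}$$

For fixed $P_Uy$ and a residual with law $\gamma_U$, the $g_i$ and the last $j$ of the $b_i$ are independent standard normal variables. For fixed $P_Ty$ and a residual with law $\gamma_T$, the same is true of the $h_i$.

Put $\rho_i=\sin^2\theta_i$, $\alpha_i=b_i\sin\theta_i\cos\theta_i$ and $\tilde\alpha_i=a_i\sin\theta_i\cos\theta_i$. Then $\|P_Uy\|^2-\|P_Ty\|^2=Y-Z$, where

$$Y=\sum_i\{\rho_i(h_i^2-1)+2\alpha_ih_i\},\qquad Z=\sum_i\rho_i(b_i^2-1)+\chi.$$

Both $Z$ and $\alpha$ are functions of $P_Ty$.

From (3.3) one checks that $\rho_ib_i^2=\rho_ig_i^2+\tilde\alpha_ig_i+\alpha_ih_i$ and $\tilde\alpha_i=(\alpha_i+\rho_ih_i)\cos\theta_i$. Therefore

$$Z=\sum_i\rho_i(g_i^2-1)+\chi+\langle\tilde\alpha,g\rangle+\langle\alpha,h\rangle,\qquad \|\tilde\alpha\|\le\|\alpha\|+\Big(\sum_i\rho_i^2h_i^2\Big)^{1/2}.\tag{3.4}$$

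Let $B_{UT}$ be the set on which at least one of

$$\sum_i\rho_i(g_i^2-1)+\chi\le5sj+2\sqrt s\|\rho\|+2s\|\rho\|_\infty,\qquad \langle\tilde\alpha,g\rangle\le\sqrt{2s}\|\tilde\alpha\|$$

fails. Let $B_{TU}$ be the set on which at least one of

$$\Big(\sum_i\rho_i^2h_i^2\Big)^{1/2}\le\|\rho\|+\sqrt{2s}\|\rho\|_\infty,\qquad \langle\alpha,h\rangle\le\sqrt{2s}\|\alpha\|$$

fails. By Lemma A.2(b) and the normal tail bound, these sets are rare for $U$ and for $T$ respectively.

If $y$ belongs to neither set, (3.4) and $5s\le x$ give

$$Z-xj\le4\{\sqrt s(\|\alpha\|+\|\rho\|)+s\|\rho\|_\infty\}.$$

With $b=P_Ty$, the left side of (3.1) is the probability that $Y\ge Z-xj$ when the $h_i$ are drawn afresh. By Lemma A.3 it is at least $e^{-780s}>e^{-800s}=\sqrt\varepsilon$. So $P_Ty$ is not stable. ∎

PROOF OF THEOREM 3.1. We may assume that $\Theta(X,\mathcal C,\varepsilon)$ is nonempty. Take any finitely supported prior on it. We shall show that the Bayes error probability $R$ is at most $110Ke^{-s}$.

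Let $\psi_T(y)$ be the joint density of $y$ and the event $\{M(\beta)=T\}$. Put $\psi=\sum_T\psi_T$ and $q_T=\psi_T/\psi$. Sums run over sub-models of positive prior mass. We write $M$ for the random true model and $E$ for the joint expectation.

The list $\{\hat M_C:C\in\mathcal C\}$ has at most $K$ members and misses $M$ with probability at most $\varepsilon$. Separating the listed models from the others gives

$$E\sum_T\min(q_T,t)\le\varepsilon+Kt\qquad(t>0).\tag{3.5}$$

Condition on $M$ and $a=P_My$, so that $w=y-a$ has law $\gamma_M$. Since $\psi_M(a+w)=\psi_M(a)e^{-\|w\|^2/2}$, each ratio

$$f_T(w)=\psi_T(a+w)/\psi_M(a+w)$$

is a positive combination of exponentials of linear functions. Hence $\log f_T$ is convex.

Put $\tau=\varepsilon^{1/3}$, and define the following functions of $(M,a)$:

$$\omega=\gamma_M(q_M<\tau),\qquad p_T=\gamma_M(q_M\ge\tau,\ f_T>\tau^2),\qquad L=\sum_{T\ne M}p_T.$$

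On the event defining $p_T$ we have $q_T=q_Mf_T>\varepsilon$. So (3.5), used with $t=\tau$ and with $t=\varepsilon$, gives

$$E\omega=E\sum_Tq_T1\{q_T<\tau\}\le2K\tau,\qquad EL\le2K.\tag{3.6}$$

Call $T\ne M$ *frequent* at $(M,a)$ if $p_T>1/4$. At most $4L$ models are frequent. For an ordered pair $(M,T)$ and a point $y$, consider three possibilities:

(A) $P_My$ is not stable for $M$;

(B) $T$ is frequent at $(M,P_My)$, and $y\in B_{MT}$;

(C) $T$ is not frequent at $(M,P_My)$.

Apply Lemma 3.1 once to each unordered pair. It shows that, for every $y$, one of these possibilities holds for $(M,T)$ or for $(T,M)$. Moreover,

$$R=E(1-\max_Tq_T)\le E\Big(1-\sum_Tq_T^2\Big)=\sum_{U\ne T}\int\frac{\psi_U\psi_T}{\psi},$$

and the integrand is symmetric in the pair. Thus

$$R\le2(R_A+R_B+R_C),\tag{3.7}$$

where $R_A=E\sum_{T\ne M}q_T1\{\text{(A) holds}\}$, and $R_B$, $R_C$ are defined likewise.

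By (3.2), $R_A\le\sqrt\varepsilon$. As $B_{MT}$ is rare for $M$, we have $R_B\le2e^{-s}E(4L)\le16Ke^{-s}$.

It remains to bound $R_C$. By (3.6), the values of $(M,a)$ with $\omega>\sqrt\tau$ contribute at most $2K\sqrt\tau$. Fix $(M,a)$ with $\omega\le\sqrt\tau$.

Partition the models that are not frequent into at most $8L+1$ groups, each with $\sum p_T\le1/4$. To do so, start from singletons and keep merging two groups whose sums are both at most $1/8$. For one group let $F=\max\log f_T$, the maximum being over its members. This function is convex, and

$$\gamma_M(F\le2\log\tau)\ge\tfrac34-\omega\ge\tfrac12,\qquad \gamma_M(F\le-\log\tau)\ge1-\sqrt\tau.$$

By convexity,

$$\tfrac23\{F\le2\log\tau\}+\tfrac13\{F\le-\log\tau\}\subset\{F\le\log\tau\}.$$

Let $\Phi$ be the standard normal distribution function, and define $z>0$ by $1-\Phi(z)=\sqrt\tau$. Ehrhard's inequality, Lemma A.2(c), and the bound $1-\Phi(z)\ge e^{-z^2}/4$ give

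$$\gamma_M(F>\log\tau)\le1-\Phi(z/3)\le e^{-z^2/18}\le2\tau^{1/36}.$$

If no group has $F>\log\tau$, then $q_T\le f_T\le\tau$ for every $T$ that is not frequent, and (3.5) applies. Otherwise we use $\sum_Tq_T\le1$. Altogether,

$$R_C\le2K\sqrt\tau+2K\tau+2\tau^{1/36}E(8L+1)\le38Ke^{-s}.$$

By (3.7), $R\le110Ke^{-s}$.

Lemma A.4 now supplies one selector $\hat M$ with error probability at most $110Ke^{-s}$ throughout $\Theta(X,\mathcal C,\varepsilon)$. Let $\hat C$ be the smallest $C\in\mathcal C$ with $\hat M_C=\hat M$, and $\min\mathcal C$ if there is none. This adds at most $\varepsilon$ to the error probability. ∎

REMARK. The proof uses only two facts about the criteria: the list has at most $K$ members, and each extra variable costs at least $\log(1/\varepsilon)$. It therefore applies to any $K$ criteria $S_M+\operatorname{pen}(|M|)$ with such increments. It also gives a selector that competes with all $C\ge\log(1/\varepsilon)$ at once, with $p+1$ in place of $K$, because at most one model of each size can be selected.

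The two theorems combine into a characterization. Say that a sequence of nonempty sets of penalties $\mathcal C_m$ *can be matched* if the following holds. For every sequence of designs $X_m$, of any dimensions, and every sequence $\varepsilon_m\to0$, there are selectors whose error probability tends to zero uniformly on $\Theta(X_m,\mathcal C_m,\varepsilon_m)$.

THEOREM 3.2. *Suppose Assumption 1 holds and $\inf\mathcal C_m\to\infty$. Then $\{\mathcal C_m\}$ can be matched if and only if $\limsup_m|\mathcal C_m|<\infty$.*

PROOF. If the sizes are eventually bounded, apply Theorem 3.1 with $\varepsilon=\max\{\varepsilon_m,\exp(-\inf\mathcal C_m)\}$.

Otherwise, along a subsequence, choose even $K_m\to\infty$ with $K_m\le|\mathcal C_m|$ and $8\log K_m\le\inf\mathcal C_m$. Apply Theorem 2.1 to any $K_m$ members of $\mathcal C_m$, and let $\varepsilon_m$ be the bound in (i). By (ii), the worst-case error probability of any sequence of selectors tends to one along this subsequence. ∎

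## 4 Extensions to the Other Criteria

Write $\operatorname{err}^{(i)}$ for the error probability of Criterion $(i)$, minimized over all sub-models under (1.1). The impossibility extends to all three criteria. It needs only that the number of variables and the condition number both be unbounded, however slowly they grow.

THEOREM 4.1. *Let $\sigma=1$, and let $p_n\to\infty$ and $\kappa_n\to\infty$ be arbitrary. For all large $n$ there are designs $X_n$, with $n$ rows and at most $p_n$ columns, and finite sets $\Theta_n$ with the following properties. The eigenvalues of $X_n'X_n$ lie in $[n,\kappa_nn]$, and*

$$\max_{\beta\in\Theta_n}\inf_{C>0}\operatorname{err}^{(i)}(\beta,C)\to0,\qquad i=1,2,3.$$

*Yet $\max_{\beta\in\Theta_n}P_\beta\{\hat M_n\ne M(\beta)\}\to1$ for every sequence of selectors.*

PROOF. Fix a large even $K$, and take $X$ and $\Theta$ from Theorem 2.1 with the penalties $K+1,\dots,2K$. Embed $\mathbb R^p$ isometrically in $\mathbb R^n$. Multiply $X$ by a scalar, and divide $\Theta$ by it, so that the smallest eigenvalue of $X'X$ is $n$.

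The added coordinates are pure noise, so (ii) remains true. The joint law of the differences $S_U-S_M$ does not depend on $n$. As $n\to\infty$,

$$\hat\sigma^2\to1,\qquad n\log(S_U/S_M)-(S_U-S_M)\to0$$

in probability. Correct selection is defined by finitely many strict inequalities. Hence $\limsup_n\operatorname{err}^{(i)}(\beta,C)\le\operatorname{err}^{(2)}(\beta,C)$ for each of the finitely many $\beta$ and $C$ involved.

For fixed $K$, neither $p$ nor the condition number depends on $n$. The theorem follows on letting $K=K_n\to\infty$ slowly enough. ∎

The positive result extends to unknown variance when a fixed fraction of the degrees of freedom is left for estimating it.

THEOREM 4.2. *Let $X_n$ have $n$ rows and rank $r_n$, with $\limsup r_n/n<1$. Let $|\mathcal C_n|\le K$, $\min\mathcal C_n\to\infty$ and $\varepsilon_n\to0$. There are selectors, not depending on $\sigma$, whose error probability tends to zero uniformly over the pairs $(\beta,\sigma)$ at which Criterion (1) errs with probability at most $\varepsilon_n$ for some $C\in\mathcal C_n$.*

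PROOF. Enlarging $\varepsilon_n$ if necessary, assume $\min\mathcal C_n\ge\log(1/\varepsilon_n)$. Identify the column space with $\mathbb R^{r_n}$, and let $z$ be the projection of $y$ on it. Then $z$ is independent of $\hat\sigma$, and Criterion (1) is Criterion (2) with unit variance applied to $z/\hat\sigma$. We apply to $z/\hat\sigma$ the rule of Theorem 3.1 at level $\varepsilon_n^{1/5}$.

Given $\hat\sigma$, the law of $z/\hat\sigma$ is $Q=N(X_n\beta/\hat\sigma,vI)$, where $v=\sigma^2/\hat\sigma^2$. Let $Q_1$ be the same law with $v=1$. For $v$ near 1, the second moments of the likelihood ratios between $Q$ and $Q_1$ are

$$\{1-(v-1)^2\}^{-r_n/2}\quad\text{and}\quad\{1-(v^{-1}-1)^2\}^{-r_n/2}.$$

Let $V_n^2$ be the larger of the two second moments. Its law is free of $(\beta,\sigma)$, and it is bounded in probability because $v-1=O_P(n^{-1/2})$. By the Cauchy–Schwarz inequality, $Q(H)\le V_nQ_1(H)^{1/2}$ and $Q_1(H)\le V_nQ(H)^{1/2}$ for every event $H$.

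With probability at least $1-\varepsilon_n^{1/2}$, the good penalty has $Q$-error at most $\varepsilon_n^{1/2}$. So, with probability tending to one, its $Q_1$-error is at most $V_n\varepsilon_n^{1/4}\le\varepsilon_n^{1/5}$. On that event our rule has $Q$-error at most $V_n(AK\varepsilon_n^{c/5})^{1/2}$. This tends to zero in probability, and integration over $\hat\sigma$ completes the proof. ∎

## 5 Discussions and Conclusions

The comparison suggested by the simulations of Bai, Rao and Wu (1999) has two readings. Against a fixed number of diverging penalties, a data-oriented choice can retain the consistency of the best one on every design, for normal errors with known variance. Against all penalties, no rule can do so. There is no conflict with their theorem, in which $p$ and $\beta$ stay fixed; in Theorem 4.1 both vary with $n$.

The designs of Theorem 2.1 are extremely ill-conditioned, and some correlation between the columns is necessary. To see this, let $X$ be orthogonal, let $\sigma$ be known, and let $\beta$ have $q\ge1$ zero entries. If $\operatorname{err}(\beta,C)\le\varepsilon\le1/5$, then

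$$P(\chi^2_1\ge C)\le2\varepsilon/q\le4\varepsilon/(q+1).$$

So whenever $C$ succeeds, the procedure of Hochberg (1988) at level $4\varepsilon$ selects every true variable. That procedure includes a false variable with probability at most $4\varepsilon$, and its total error is therefore at most $5\varepsilon$. We do not know whether all penalties can be matched on every sequence of designs with bounded condition number.

The results have three further limitations.

- The cost of choosing among $K$ penalties is shown to be polynomial in $K$, but its exponent is not determined. An oracle error of $K^{-1+o(1)}$ is not enough, while $o(K^{-1/c})$ is, and our value of $c$ is very small.
- The rule of Theorem 3.1 comes from the minimax theorem and needs the level $\varepsilon$ in advance. We give no practical algorithm for it.
- The positive results use the normality of the errors.

Throughout, the rule and the oracle work at the same noise level. Splitting the information in $y$, as in Rasines and Young (2023), would compare a rule with criteria run on noisier data, which is a weaker benchmark. A similar change of noise level appears in the passage from a list of candidates to a single one in coding theory; see Pernice, Sprumont and Wootters (2024). Gaussian isoperimetry was applied to decoding errors by Tillich and Zémor (2004), and our use of Ehrhard's inequality is related to theirs.

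## 6 Appendix. Preliminary Lemmas

The first lemma is the classical convergence of the secant spaces of the moment curve to its osculating spaces. Convergence of subspaces means convergence of their orthogonal projections.

LEMMA A.1. *Let $v_1,\dots,v_b$ be linearly independent. For $\delta>0$ put $x_l=\sum_{i=1}^b(l\delta)^iv_i$, $l=1,\dots,b$. The $x_l$ form a basis of the same space, and the span of any $h$ of them converges to $\operatorname{span}(v_1,\dots,v_h)$ as $\delta\to0$.*

PROOF. The coefficient matrix of $h$ chosen vectors is $\operatorname{diag}(\delta,\dots,\delta^b)V$, where $V=(l^i)$. The first $h$ rows of $V$ form an invertible matrix of Vandermonde type. The span is therefore the graph of a linear map from the first $h$ coordinates to the others. The $(i,k)$ entry of this map, for $k\le h<i$, is a constant times $\delta^{i-k}$, which tends to zero. ∎

LEMMA A.2. *Let $g_1,g_2,\dots$ be independent standard normal variables.*

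(a) *For an integer $b\ge1$ and $\eta>0$,*

$$P\Big\{\Big|\sum_{i\le l}(g_i^2-1)\Big|>\eta\max(l,b)\text{ for some }l\Big\}\le\frac4{\eta^2b}.$$

(b) *For a finite vector $\rho$ with nonnegative entries and $s>0$,*

$$P\Big\{\sum_i\rho_i(g_i^2-1)>2\sqrt s\|\rho\|+2s\|\rho\|_\infty\Big\}\le e^{-s}.$$

(c) *For a standard Gaussian measure $\gamma$, closed convex sets $K_0,K_1$ of positive measure, and $0<t<1$,*

$$\Phi^{-1}\{\gamma((1-t)K_0+tK_1)\}\ge(1-t)\Phi^{-1}\{\gamma(K_0)\}+t\Phi^{-1}\{\gamma(K_1)\}.$$

Part (a) is the inequality of Hájek and Rényi (1955) with weights $1/\max(l,b)$. Part (b) is Lemma 1 of Laurent and Massart (2000). Part (c) is due to Ehrhard (1983).

LEMMA A.3. *Let $Y=\sum_i\{\rho_i(g_i^2-1)+2\alpha_ig_i\}$ be a finite sum, with $\rho_i\ge0$ and $g_i$ independent standard normal. For $s\ge1$,*

$$P\big[Y\ge4\{\sqrt s(\|\alpha\|+\|\rho\|)+s\|\rho\|_\infty\}\big]\ge e^{-780s}.$$

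PROOF. The claim is trivial if $Y\equiv0$. Otherwise we may assume $\rho_1=\|\rho\|_\infty$ and $\alpha_1\ge0$. We use the standard change-of-measure argument. Let $Q$ make the $g_i$ independent normal variables with means and variances

$$2\sqrt s\,\big(\alpha_i/\|\alpha\|+1\{i=1\}\big),\qquad 1+4\sqrt s\,\rho_i/\|\rho\|,$$

where $0/0=0$. Then $E_QY$ is at least the stated threshold. The Kullback–Leibler divergence of $Q$ from $P$ is at most $8s+4s=12s$.

Under $Q$, the variable $Z=Y-E_QY$ is a sum of independent terms of the form $a(g^2-1)+bg$, with $g$ standard normal. Such a term has variance $2a^2+b^2$ and fourth cumulant $48a^2(a^2+b^2)$. Hence $E_QZ^4\le15(E_QZ^2)^2$. The Cauchy–Schwarz and Hölder inequalities give

$$Q(Z\ge0)\ge\frac{(E_Q|Z|)^2}{4E_QZ^2}\ge\frac{(E_QZ^2)^2}{4E_QZ^4}\ge\frac1{60}.$$

For the event $H$ in the statement, the data processing inequality yields $Q(H)\log\{1/P(H)\}\le12s+\log2\le13s$. Since $Q(H)\ge1/60$, the result follows. ∎

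LEMMA A.4. *In model (1.1) with known $\sigma$, suppose every finitely supported prior on a nonempty set $\Theta$ has Bayes error probability at most $R_0$. Then some selector has error probability at most $R_0$ at every $\beta\in\Theta$.*

PROOF. Randomized selectors are measurable maps into the simplex on the $2^p$ sub-models. They form a convex, weak-star compact subset of $L^\infty(\mathbb R^n)^{2^p}$. The average error is affine in the prior, and it is affine and weak-star continuous in the selector. The minimax theorem (Sion (1958)) applies, and the minimum is attained by compactness. ∎
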